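# Boundary Behavior of Slepian Series and the Sharp Bias of Slepian Density Estimators

Claude

*Autonomous unpublished manuscript*

*The Slepian density estimator of Walter and Shen uses the first $k+1$ Slepian functions of bandwidth $\sigma$. They bounded its bias by $\sqrt{\lambda_{k+1}}$ plus a power of $\sigma$, where $\lambda_{k+1}$ is the first omitted concentration eigenvalue. We show that, for densities of Sobolev smoothness $\alpha>0$ supported in the concentration region, the largest $L^2$ bias has the exact order $\big(\sigma^{-1}\log\frac{e}{1-\lambda_{k+1}}\big)^\alpha$. This holds for all $k\ge0$ and $\sigma\ge1$, on every bounded Lipschitz region in any dimension. If the boundary is $C^1$, $\lambda_{k+1}\to1$, and $h=(\pi\sigma)^{-1}\log\frac1{1-\lambda_{k+1}}\to0$, then to first order truncation erases the density in a boundary layer of width $h$. This gives the exact constant. We deduce necessary and sufficient conditions for the minimax rate. We also find the asymptotic risk of the univariate semi-wavelet estimator for every square integrable density.*

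**Keywords** Boundary layer; Mean integrated square error; Probability density; Prolate spheroidal wave functions; Slepian semi-wavelets.

**Mathematics Subject Classification** Primary 62G07, 41A25; Secondary 42C10, 47B35.

## 1. Introduction and Notation

Slepian functions, or prolate spheroidal wave functions, are the bandlimited functions best concentrated on a given region. Walter and Shen (2005) used them to estimate a density $f$ from an i.i.d. sample $X_1,\dots,X_N$ by

$$\bar f(x)=\frac1N\sum_{n=0}^k\sum_{i=1}^N\varphi_n(x)\varphi_n(X_i).\tag{1}$$

Their Proposition 4 concerns $f\in H^\alpha(\mathbb R)$, $\alpha>1/2$, supported in the concentration interval. It bounds the $L^2$ norm of the bias on that interval by

$$\sqrt{\lambda_{k+1}}\,\|f\|+C\sigma^{1/2-\alpha}\|f\|_\alpha.\tag{2}$$

The closest later result is that of Bonami and Karoui (2017, Theorem 1). For the orthogonal expansion on an interval, and without boundary conditions, they obtain a bound of the form (2) with $\sigma^{-\alpha}$ in place of $\sigma^{1/2-\alpha}$. Wang (2010) gives estimates in norms defined by the prolate differential operator. An argument of Landau and Pollak (1962), recalled in (8), gives the bound $(1-\lambda_{k+1})^{-1/2}\sigma^{-\alpha}\|f\|_\alpha$. Sharp estimates of the eigenvalues themselves are found in Kulikov (2026) and Kulikov and Dam Larsen (2026).

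These approximation results are upper bounds, so they do not show how many terms are necessary. We prove that the largest bias $B$ over the Sobolev unit ball satisfies

$$B\asymp\left(\frac1\sigma\log\frac e{1-\lambda_{k+1}}\right)^\alpha\qquad(k\ge0,\ \sigma\ge1)\tag{3}$$

for every $\alpha>0$ and every bounded Lipschitz concentration region (Proposition 1). Thus the additive term in (2) disappears, and the factor of Landau and Pollak becomes a power of its logarithm.

We find the exact constant when $\sigma\to\infty$ and $\lambda_{k+1}\to0$. For $C^1$ boundaries we also find it when $\lambda_{k+1}\to1$ and $B\to0$ (Propositions 2 and 3). The resulting risk is given in Proposition 4. Section 2 contains the tools, and Sec. 4 treats the second estimator of Walter and Shen.

### 1.1. *Slepian Functions on a Region*

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The original case is $\Omega=(-\tau,\tau)$. We write $x=(x_1,x')$ and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The norms of $L^2(\mathbb R^d)$ and $L^2(Y)$ are $\|\cdot\|$ and $\|\cdot\|_Y$, and

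$$\|f\|_\alpha^2=(2\pi)^{-d}\int(1+|\xi|^2)^\alpha|\hat f|^2,\qquad |f|_\alpha^2=(2\pi)^{-d}\int|\xi|^{2\alpha}|\hat f|^2.$$

Elements of $L^2(\Omega)$ are extended by zero, and $H^\alpha_\Omega=H^\alpha(\mathbb R^d)\cap L^2(\Omega)$. The space $C_c^\infty(\Omega)$ is dense in $H_\Omega^\alpha$ (McLean, 2000, Theorem 3.29).

Let $P_\sigma$ be the Fourier projection onto $|\xi|\le\sigma$, and let $Q_\sigma=I-P_\sigma$. The operator $T=1_\Omega P_\sigma$ on $L^2(\Omega)$ has a real orthonormal eigenbasis $\{\psi_n\}$ with eigenvalues $1>\lambda_0\ge\lambda_1\ge\dots>0$. The Slepian functions $\varphi_n=\lambda_n^{-1/2}P_\sigma\psi_n$ are an orthonormal basis of the range of $P_\sigma$ (Slepian, 1964). They satisfy

$$\varphi_n=\sqrt{\lambda_n}\,\psi_n\ \text{ on }\Omega,\qquad\sum_n\varphi_n(x)^2=D\sigma^d,\tag{4}$$

where $(2\pi)^dD$ is the volume of the unit ball. The *Shannon number* is $S=D|\Omega|\sigma^d$.

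Two counting results will be used to express our conditions in terms of $k$. For any bounded open region and fixed $\lambda\in(0,1)$,

$$\#\{n:\lambda_n>\lambda\}\sim S\qquad(\sigma\to\infty)\tag{5}$$

(Landau, 1975). If $\Omega$ is Lipschitz and piecewise $C^1$, there is $c_\Omega>0$ such that

$$\#\{n:\lambda_n>\lambda\}=S+\Big(c_\Omega\log\frac{1-\lambda}\lambda+o(1)\Big)\sigma^{d-1}\log\sigma.\tag{6}$$

For $d=1$ this is due to Landau and Widom (1980). For $d\ge2$ it is the trace formula of Sobolev (2015, Theorem 2.3), applied to smooth functions above and below $1_{(\lambda,1]}$.

### 1.2. *The Bias Operator*

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{\psi_0,\dots,\psi_k\}$. By (4), a density $f\in L^2(\Omega)$ satisfies $f-E\bar f=Rf$ on $\Omega$, where $R=I-T\Pi$.

**Definition 1.** The *maximal bias* is $B=\sup\{\|Rf\|:f\in H_\Omega^\alpha,\ \|f\|_\alpha\le1\}$. We also put

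$$\Lambda=\log\frac1{1-\lambda_{k+1}},\qquad\delta=\frac{1+\Lambda}\sigma.\tag{7}$$

Since $R$ is real, real and complex functions give the same supremum. The restriction to densities is made in Sec. 3.4.

For $g=\sum g_n\psi_n$ we have $\|Q_\sigma g\|^2=\sum(1-\lambda_n)|g_n|^2$ and

$$\|Rg\|^2=\sum_{n\le k}(1-\lambda_n)^2|g_n|^2+\sum_{n>k}|g_n|^2.$$

Comparing coefficients gives

$$\|Rg\|\le\|g\|,\qquad\|Rg\|\le e^{\Lambda/2}\|Q_\sigma g\|\qquad(g\in L^2(\Omega)),\tag{8}$$

$$\|Q_\sigma g\|\le e^{-\Lambda/2}\|g\|\qquad(g\in V).\tag{9}$$

Throughout, $\Omega$, $\alpha>0$ and an integer $r>\alpha$ are fixed, and constants may depend on them. Unless stated otherwise, limits are taken along sequences $(k,\sigma)$ with $\sigma\to\infty$.

## 2. Boundary Layers and One-Sided Filters

Put

$$\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega),\qquad\Omega_t=\{x\in\Omega:\rho(x)\le t\},\qquad w_t=(1+\rho/t)^{-r}.$$

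Several estimates need only the weaker norm

$$[f]_\alpha=\max\Big\{\|f\|,\ \sup_{\omega>0}\omega^\alpha\|Q_\omega f\|\Big\}\le\|f\|_\alpha.$$

We fix a Schwartz function $\theta$ such that $\hat\theta=1$ for $|\xi|\le1/2$ and $\hat\theta=0$ for $|\xi|\ge1$.

### 2.1. *Functions Near the Boundary*

The first lemma is a familiar inequality of Hardy type.

**Lemma 1.** *For $f\in L^2(\Omega)$ and $t>0$, we have $\|f\|_{\Omega_t}+\|w_tf\|\le Ct^\alpha[f]_\alpha$.*

*Proof.* The $r$th difference $\Delta_z^r$ has a Fourier multiplier bounded by $\min(2,|z||\xi|)^r$. Summing over dyadic frequency shells gives $\|\Delta_z^rf\|\le C|z|^\alpha[f]_\alpha$.

Cover $\partial\Omega$ by finitely many Lipschitz charts. Each has a vector $v$ such that, for small $t$ and $x\in\Omega_t$ in the chart, the points $x+tv,\dots,x+rtv$ lie outside $\Omega$. At such $x$ we have $|f|=|\Delta^r_{tv}f|$. This bounds $\|f\|_{\Omega_t}$ for small $t$, and the bound is trivial otherwise. Summing over the layers $\Omega_{2^jt}$ bounds $\|w_tf\|$. ∎

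**Lemma 2.** *Let $\chi:\mathbb R^d\to[0,1]$ have Lipschitz constant at most $K/h$ and be constant on $\{\rho\ge Kh\}$. For $f\in L^2(\Omega)$ and $\omega h\ge1$,*

$$\|Q_\omega(\chi f)\|\le C_K\big((\omega h)^{-\alpha}+(\omega h)^{-1}\big)h^\alpha[f]_\alpha.$$

*Proof.* Let $\theta_\omega(x)=\omega^d\theta(\omega x)$. The left side is at most the norm of

$$\chi f-\theta_\omega*(\chi f)=\chi\,(f-\theta_\omega*f)+\int\theta_\omega(z)\big(\chi-\chi(\cdot-z)\big)f(\cdot-z)\,dz.$$

The first term has norm at most $C\omega^{-\alpha}[f]_\alpha$. The difference $\chi(x+z)-\chi(x)$ vanishes unless $\rho(x)\le Kh+|z|$, so it is bounded by $C_K(|z|/h)(1+|z|/h)^rw_h(x)$. Minkowski's inequality and Lemma 1 now bound the integral. ∎

Two geometric constructions will each be used twice.

*Flat charts.* Suppose $\partial\Omega$ is $C^1$ and $\varepsilon>0$. We can cover $\partial\Omega$ by finitely many balls such that near each one, after a rotation, $\Omega=\{y>0\}$ with

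$$y=x_1-\gamma(x'),\qquad|\nabla\gamma|\le\varepsilon.$$

Then $\rho\le y\le(1+\varepsilon)\rho$ in $\Omega$ near the boundary. We choose smooth $\zeta_j\ge0$, compactly supported in these balls, with $\sum\zeta_j^2\le1$ everywhere and equality near $\partial\Omega$.

*Test functions.* A Lipschitz boundary has a tangent plane at some point. Take that point as origin, with inner normal $e_1$. Fix $0\le\beta\in C_c^\infty(\mathbb R^{d-1})$ of unit $L^2$ norm, to be omitted when $d=1$. For $F\in C_c^\infty(0,\infty)$ set

$$\Phi_\varepsilon(x)=\varepsilon^{(d-1)/2}F(x_1)\beta(\varepsilon x'),\qquad g_t(x)=t^{-d/2}\Phi_\varepsilon(x/t).\tag{10}$$

Then $|\Phi_\varepsilon|_\alpha\to|F|_\alpha$ as $\varepsilon\to0$. For fixed $\varepsilon$ and $t\to0$, we eventually have $g_t\in C_c^\infty(\Omega)$, and

$$t^\alpha\|g_t\|_\alpha\to|\Phi_\varepsilon|_\alpha,\qquad\|g_t\|_{\Omega_t}\to\|F\|_{(0,1)}.\tag{11}$$

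The second limit holds because $\rho(tx)/t\to x_1$ when $x_1>0$.

**Definition 2.** We denote by $\kappa_\alpha$ the norm on $L^2(0,1)$ of the fractional integral

$$J^\alpha v(y)=\frac1{\Gamma(\alpha)}\int_0^y(y-t)^{\alpha-1}v(t)\,dt.$$

**Lemma 3.** *If $\partial\Omega$ is $C^1$, then*

$$\sup\{\|f\|_{\Omega_h}:f\in H_\Omega^\alpha,\ \|f\|_\alpha\le1\}\sim\kappa_\alpha h^\alpha\qquad(h\to0).$$

*The constant is approached by nonnegative functions whose $L^2$ norms tend to zero.*

*Proof.* Use flat charts. Let $u=\zeta_jf$ with $f\in C_c^\infty(\Omega)$, and define its Riemann–Liouville derivative $v$ by $\hat v=(i\xi_1)^\alpha\hat u$. On each line parallel to $e_1$, $v$ vanishes for $y<0$ and $u=J^\alpha v$. Scaling and integration in $x'$ give

$$\|\zeta_jf\|_{\Omega_h}\le\kappa_\alpha\big((1+\varepsilon)h\big)^\alpha\|\zeta_jf\|_\alpha.\tag{12}$$

By density this holds on $H_\Omega^\alpha$.

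Let $h_i\to0$ and $\|f_i\|_\alpha\le1$. Passing to a subsequence, assume $f_i\to f$ weakly in $H_\Omega^\alpha$. Lemma 1 and density give $\|f\|_{\Omega_{h_i}}=o(h_i^\alpha)$. The differences $u_i=f_i-f$ satisfy $\limsup\|u_i\|_\alpha\le1$, and they tend to zero in $H^{\alpha-1}$ by Rellich's theorem. The commutator of $\zeta_j$ with $(1-\Delta)^{\alpha/2}$ has order $\alpha-1$. Hence $\sum_j\|\zeta_ju_i\|_\alpha^2\le1+o(1)$. Applying (12) to $u_i$, summing squares, and letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, choose $v\ge0$ of unit norm in $L^2(0,1)$ with $\|J^\alpha v\|_{(0,1)}$ close to $\kappa_\alpha$. For $s>0$ define $F_s$ by $\hat F_s=(s+i\xi)^{-\alpha}\hat v$. It is nonnegative, is supported in $[0,\infty)$, belongs to $H^\alpha$, and has $|F_s|_\alpha\le1$. It increases to $J^\alpha v$ as $s\downarrow0$. Translation, mollification and truncation give $0\le F\in C_c^\infty(0,\infty)$ with $\|F\|_{(0,1)}/|F|_\alpha$ arbitrarily close to $\kappa_\alpha$. Now use $g_h/\|g_h\|_\alpha$ and (11). ∎

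### 2.2. *Filters*

The next construction uses convolution powers in the manner of Ehrenpreis's cutoff functions (see Hörmander, 1983).

**Lemma 4.** *There are constants $A_0,C$ with the following property. For every $\omega>0$ and integer $n\ge1$ there is a function $\eta=\eta_1+\eta_2$ with values in $[0,1]$ which vanishes off $\Omega$ and equals $1$ where $\rho>A_0n/\omega$. Here $\eta_1$ is bounded with spectrum in $|\xi|\le\omega$, and*

$$|\eta_2|\le Ce^{-n}(1+\omega\rho/n)^{-r}.$$

*Proof.* The constants will not depend on $\Omega$, so by scaling we may take $\omega=1$. Let $p$ be a smooth probability density supported in the unit ball. As $a\to\infty$, the function $\hat\nu_a(\xi)=(1-\hat\theta(2\xi))\hat p(a\xi)$ tends to zero in the Schwartz space. Fix $a$ with $\int(1+|x|)^r|\nu_a|\le1/e$, and put

$$p_a=a^{-d}p(\cdot/a),\qquad U=\{\rho>an\},\qquad\eta=p_a^{*n}*1_U,\qquad\eta_1=\theta*\eta.$$

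The assertions about $\eta$ and $\eta_1$ hold with $A_0=2a$.

We have $\eta_2=\nu*1_U$, where $\hat\nu=(1-\hat\theta)\hat\nu_a^{\,n}$. The weight $(1+|x|)^r$ is submultiplicative, so $\int(1+|x|)^r|\nu|\le Ce^{-n}$. This suffices where $\rho\le2an$. Elsewhere the ball of radius $\rho(x)/2$ about $x$ lies in $U$. Since $\int\nu=0$, we get $|\eta_2(x)|\le\int_{|z|>\rho(x)/2}|\nu|$, and the bound follows. ∎

In the opposite direction, a form of the two-constants theorem shows that elements of $V$ are small near a supporting plane.

**Lemma 5.** *Suppose $\Omega\subset\{x_1>0\}$. For $g\in V$ and $t>0$,*

$$\|g\|_{\{x_1<t\}}\le\sqrt2\,e^{\sigma t-\Lambda/4}\|g\|.$$

*Proof.* For $\operatorname{Im}z<0$, let $\vartheta(z)$ be the angle subtended by $[-\sigma,\sigma]$ at $z$. Choose an analytic $\Psi$ with $\log|\Psi|=\frac\Lambda2(1-\vartheta/\pi)$. Its boundary modulus is $1$ on $(-\sigma,\sigma)$ and $e^{\Lambda/2}$ outside. On $\operatorname{Im}z=-\sigma$ we have $\vartheta\le\pi/2$, so $|\Psi|\ge e^{\Lambda/4}$ there.

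Define $\hat G=\Psi(\xi_1)\hat g$. By (9), $\|G\|^2\le2\|g\|^2$. By the Paley–Wiener theorem, $G$ vanishes for $x_1<0$. Plancherel's formula on $\operatorname{Im}\xi_1=-\sigma$ gives

$$e^{\Lambda/4}\|e^{-\sigma x_1}g\|\le\|e^{-\sigma x_1}G\|\le\sqrt2\,\|g\|.\qquad∎$$

To locate the edge of the boundary layer we need compactly supported filters of this type. We obtain them from the classical construction of a minimum phase filter with prescribed gain (Bode, 1945).

**Lemma 6.** *For $0<\varepsilon<1$ there are compactly supported finite signed measures $\mu_+,\mu_-$ on $\mathbb R^d$, with total mass $1$ and first moments $0$, such that*

1. *$\mu_+$ is supported in $\{x_1\ge-2(1+\varepsilon)/\pi\}$, $|\hat\mu_+|\le1$, and $\sup_{|\xi|\ge1}|\hat\mu_+|<1/e$;*
2. *$\mu_-$ is supported in $\{x_1\ge2(1-\varepsilon)/\pi\}$, $|\hat\mu_-|\le e$, and $|\hat\mu_-|\le1$ for $|\xi|\le1$.*

*Proof.* First let $d=1$. Let $q$ be real, even and smooth, with $q(0)=0$ and $q''(0)<0$, and equal to a constant $q_\infty$ outside a compact set. Write $q-q_\infty=\hat s$, and form the convolution exponential

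$$\mu=e^{q_\infty}\sum_{j\ge0}\frac{(2s1_{(0,\infty)})^{*j}}{j!}.$$

This measure is supported in $[0,\infty)$ and has finite absolute moments. Its mass is $1$, and $|\hat\mu|=e^q$. The identity $\pi|y|=\int(1-\cos y\xi)\xi^{-2}d\xi$ gives its mean:

$$\int y\,d\mu=\int|y|s(y)\,dy=-\frac1\pi\int\frac{q(\xi)}{\xi^2}\,d\xi.\tag{13}$$

For $\mu_+$, approximate $-1_{\{|\xi|>1\}}$ in $L^1(\xi^{-2}d\xi)$ by such a $q$, with $q<0$ off the origin and $q<-1$ on $|\xi|\ge1$. For $\mu_-$, approximate $1_{\{|\xi|>1\}}$, with $q<0$ on $0<|\xi|\le1$ and $q<1$ everywhere. By (13), the means are arbitrarily close to $2/\pi$ and $-2/\pi$ respectively.

Restrict $\mu$ to $[0,Y]$ and renormalize its mass. As $Y\to\infty$, the transforms converge uniformly together with two derivatives. Their squared moduli are even, equal $1$ at the origin, and are eventually concave on a fixed neighborhood of it. They are therefore at most $1$ there. Elsewhere the required inequalities hold with a margin, so they persist. Finally, translate each measure to make its mean zero.

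For $d>1$, place $\mu_-$ on the $x_1$ axis. Replace $\hat\mu_+$ by $\hat\mu_+(\xi_1/t)\hat p(a\xi')$, where $p$ is an even probability density in $C_c^\infty(\mathbb R^{d-1})$. If $|\xi|\ge1$, then $|\xi_1|\ge t$ or $|\xi'|\ge\sqrt{1-t^2}$. It therefore suffices to take $t<1$ close to $1$ and then $a$ large. ∎

### 2.3. *The Half-Line*

Let $W=1_{(0,\infty)}P_1$ on $L^2(0,\infty)$. The next lemma will show that omitting any fixed part of the spectrum increases the constant in the bias. The diagonalization of $W$ in its proof is classical (see Rosenblum, 1965).

**Lemma 7.** *For every $\lambda\in(0,1)$, the spectral subspace of $W$ for $[0,\lambda]$ contains a function $F\in H^\alpha(\mathbb R)$ with $|F|_\alpha<\|F\|$.*

*Proof.* The map $\xi=\tanh(u/2)$ takes the strip $-\pi<\operatorname{Im}u<0$ onto the lower half-plane. Put $G(u)=\hat F(\tanh(u/2))/\cosh(u/2)$. Then

$$\int|G(u)|^2du=2\int_{|\xi|<1}|\hat F|^2,\qquad\int|G(u-i\pi)|^2du=2\int_{|\xi|>1}|\hat F|^2.$$

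The map $F\mapsto G$ is onto the Hardy space of the strip, which consists of the functions

$$G(u)=\int a(t)e^{itu}dt,\qquad\int(1+e^{2\pi t})|a(t)|^2dt<\infty.$$

Indeed, Cauchy kernels go to multiples of $1/\sinh((u-\bar v)/2)$, which are the reproducing kernels of that space. Comparing the forms $\langle WF,F\rangle$ and $\|F\|^2$, we see that $W$ multiplies $a(t)$ by $(1+e^{2\pi t})^{-1}$.

The quantity $4\pi(|F|_\alpha^2-\|F\|^2)$ equals

$$\mathcal E(G)=\int\big(|\coth\tfrac u2|^{2\alpha}-1\big)|G(u-i\pi)|^2du-\int\big(1-|\tanh\tfrac u2|^{2\alpha}\big)|G(u)|^2du.$$

Both weights are $O(e^{-|u|})$ at infinity, and the first is $O(|u|^{-2\alpha})$ at zero. Thus $\mathcal E$ is finite on the space $\mathcal P_t$ of polynomial multiples of $(u+i\pi)^re^{itu}$. For $G=(u+i\pi)^re^{itu}$, the first integral is proportional to $e^{2\pi t}$ and the second is a positive constant. Hence $\mathcal E$ takes a negative value on some $\mathcal P_t$.

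It then takes a negative value on $\mathcal P_{t+1/4}$ as well. To see this, write $e^{itu}=e^{i(t+1/4)u}e^{-iu/4}$ and replace the last factor by its Taylor polynomials. They are bounded by $e^{|u|/4}$, so dominated convergence applies. By iteration there are arbitrarily large $t$ and $G\in\mathcal P_t$ with $\mathcal E(G)<0$.

Multiply $G$ by $\hat p(\varepsilon u)$, where $p\in C_c^\infty(-1,1)$ is a probability density. For small $\varepsilon$ the form remains negative. The new $a$ is smooth and supported in $[t-\varepsilon,t+\varepsilon]$. For large $t$, the corresponding $F$ has the required properties. ∎

## 3. The Slepian Series Estimator

### 3.1. *The Order of the Bias*

Apply Lemma 4 with $\omega=\sigma/2$ and $n=\lceil1+\Lambda\rceil$, so that $n/\omega\le4\delta$. Put $A=4A_0$. For $f\in L^2(\Omega)$, let $g=\eta P_{\sigma/2}f\in L^2(\Omega)$. Then

$$\|f-g\|\le\|f\|_{\Omega_{A\delta}}+\|Q_{\sigma/2}f\|.$$

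The product $\eta_1P_{\sigma/2}f$ is $\sigma$-bandlimited. Therefore

$$\|Q_\sigma g\|\le\|\eta_2P_{\sigma/2}f\|\le Ce^{-\Lambda}\big(\|w_\delta f\|+\|Q_{\sigma/2}f\|\big).$$

Applying the two inequalities (8) to $f-g$ and $g$ respectively gives

$$\|Rf\|\le\|f\|_{\Omega_{A\delta}}+C\|Q_{\sigma/2}f\|+Ce^{-\Lambda/2}\|w_\delta f\|.\tag{14}$$

By Lemma 1, the right side is at most $C\delta^\alpha[f]_\alpha$.

For the lower bound, choose coordinates with $\Omega\subset\{x_1>0\}$ and $0\in\partial\Omega$. Lemma 5 with $t=\operatorname{diam}\Omega$ shows that $\delta\le C$ for $\sigma\ge1$. Let $t=s\delta$, where $s\le1/9$ is a small constant. By the interior cone condition, $\Omega\cap\{|x|<t\}$ contains a ball of radius comparable to $t$. This ball carries a smooth $g\ge0$ with $\|g\|=1$ and $\|g\|_\alpha\le Ct^{-\alpha}$.

If $\Lambda\ge8$, then $\sigma t\le\Lambda/8$. Lemma 5 and duality give

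$$\|T\Pi g\|\le\|\Pi g\|\le\sqrt2\,e^{-\Lambda/8}<2/3.$$

If $\Lambda<8$, then for small $s$

$$\|T\Pi g\|\le\|P_\sigma g\|\le(D\sigma^d)^{1/2}\int g\le C(9s)^{d/2}<2/3.$$

In both cases $\|Rg\|\ge1/3$. We have proved our main estimate.

**Proposition 1.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\alpha>0$. There are $c,C>0$, depending only on $\Omega$ and $\alpha$, such that for all $\sigma\ge1$ and $k\ge0$,*

$$c\left(\frac1\sigma\log\frac e{1-\lambda_{k+1}}\right)^\alpha\le B\le C\left(\frac1\sigma\log\frac e{1-\lambda_{k+1}}\right)^\alpha.$$

*The lower bound holds already for nonnegative functions. The upper bound holds for all $f\in L^2(\Omega)$ with $[f]_\alpha\le1$.*

Since $\|f-\Pi f\|\le\|Rf\|$, the upper bound also applies to the orthogonal expansion on $\Omega$.

### 3.2. *The Shape of the Bias*

When the first omitted eigenvalue is close to $1$, we can identify the bias function itself.

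**Proposition 2.** *Let $\partial\Omega$ be $C^1$. Suppose that $\lambda_{k+1}\to1$ and*

$$h:=\frac1{\pi\sigma}\log\frac1{1-\lambda_{k+1}}\to0.$$

*Then, uniformly over $f\in L^2(\Omega)$ with $[f]_\alpha\le1$,*

$$\|Rf-1_{\Omega_h}f\|=o(h^\alpha).\tag{15}$$

*Consequently $B\sim\kappa_\alpha h^\alpha$.*

*Proof.* The last assertion follows from (15) and Lemma 3. To prove (15), fix $\varepsilon<1/10$. With $\mu_\pm$ from Lemma 6 and $n=\lceil\Lambda/2\rceil$, define measures $\nu_\pm$ by

$$\hat\nu_\pm(\xi)=\hat\mu_\pm(\xi/\sigma)^n.$$

For large $\Lambda$, both are supported in $|z|\le bh$, where $b\ge1$ depends on $\varepsilon$. Moreover,

$$z_1\ge-(1+2\varepsilon)h\ \text{ on }\operatorname{supp}\nu_+,\qquad z_1\ge(1-\varepsilon)h\ \text{ on }\operatorname{supp}\nu_-.\tag{16}$$

Both transforms are bounded by $1$ on $|\xi|\le\sigma$. Outside this ball, $|\hat\nu_+|=o(e^{-\Lambda/2})$ and $|\hat\nu_-|\le e^{1+\Lambda/2}$.

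Put $\omega=\sigma\Lambda^{-2/3}$, so that $\omega h\to\infty$. Since $\hat\mu_\pm(\xi)=1+O(|\xi|^2)$ and $n\omega^2/\sigma^2\to0$,

$$\sup_{|\xi|\le\omega}|1-\hat\nu_\pm(\xi)|\to0.\tag{17}$$

Choose flat charts with $|\nabla\gamma|\le\varepsilon/b$. In each of them,

$$|y(x+z)-y(x)-z_1|\le\varepsilon h\qquad(|z|\le bh).\tag{18}$$

Let $K=2\pi A+3$. Write $1=\chi_1+\chi_2+\chi_3+\chi_4$, where the $\chi_i\ge0$ are continuous piecewise linear functions of $\rho/h$, supported respectively where $\rho/h$ belongs to

$$[0,1-4\varepsilon],\qquad[1-5\varepsilon,1+5\varepsilon],\qquad[1+4\varepsilon,K],\qquad[K-1,\infty).$$

We take $\chi_4$ independent of $\varepsilon$. Then

$$Rf-1_{\Omega_h}f=-T\Pi(\chi_1f)+(R-1_{\Omega_h})(\chi_2f)+R(\chi_3f)+R(\chi_4f).$$

For $i=1,3$ and small $h$, the function $\chi_if$ is a finite sum of pieces $u=\zeta_j^2\chi_if$. By Lemmas 1 and 2, each piece satisfies

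$$\|u\|=O(h^\alpha),\qquad\|Q_\omega u\|=o(h^\alpha).\tag{19}$$

*First term.* Let $u=\zeta_j^2\chi_1f$, and let $g\in V$ have norm $1$. For $x\in\operatorname{supp}u$ and $z\in\operatorname{supp}\nu_-$, (16) and (18) give

$$y(x-z)\le\big[(1+\varepsilon)(1-4\varepsilon)-(1-\varepsilon)+\varepsilon\big]h<0.$$

Thus $\nu_-*g$ vanishes on the support of $u$. By (9), $\|\nu_-*g\|^2\le1+e^2$. Splitting frequencies at $\omega$ and using (17) and (19), we get

$$|\langle g,u\rangle|=|\langle g-\nu_-*g,u\rangle|\le o(1)\|u\|+4\|Q_\omega u\|=o(h^\alpha).$$

Hence $\|T\Pi(\chi_1f)\|=o(h^\alpha)$.

*Second term.* Its norm is at most $2\|f\|_Y$, where $Y=\{|\rho/h-1|\le5\varepsilon\}$. Here we use a finite set of $C^1$ charts that does not depend on $\varepsilon$. In each, $y/\rho-(1+|\nabla\gamma(x')|^2)^{1/2}\to0$ uniformly as $\rho\to0$. For small $h$, the part of $Y$ in a chart therefore meets each line parallel to $e_1$ in a set of length at most $C\varepsilon h$.

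Let $u=(1-\chi_4)f$, which equals $f$ on $Y$, and let $\omega'=\varepsilon^{-1/2}/h$. An $\omega'$-bandlimited function $v$ on a line satisfies $\sup|v|^2\le(\omega'/\pi)\int|v|^2$. With Lemmas 1 and 2 this gives

$$\|f\|_Y\le C(\varepsilon h\omega')^{1/2}\|u\|+\|Q_{\omega'}u\|\le C(\varepsilon^{1/4}+\varepsilon^{\alpha/2})h^\alpha,$$

where $C$ does not depend on $\varepsilon$.

*Third term.* Let $u=\zeta_j^2\chi_3f$. By (16) and (18), $y\ge\varepsilon h$ on the support of $\nu_+*u$. This function therefore lies in $L^2(\Omega)$, and (8), (17) and (19) give

$$\|Ru\|\le\|u-\nu_+*u\|+e^{\Lambda/2}\|Q_\sigma(\nu_+*u)\|\le o(1)\|u\|+2\|Q_\omega u\|=o(h^\alpha).$$

*Fourth term.* Eventually $\delta\le2\pi h$, so $\chi_4f$ vanishes on $\Omega_{A\delta}$. Since $\sigma h\to\infty$ and $\Lambda\to\infty$, inequality (14) and Lemmas 1 and 2 give $\|R(\chi_4f)\|=o(h^\alpha)$.

All four estimates are uniform in $f$. Dividing by $h^\alpha$, taking the upper limit, and letting $\varepsilon\to0$ proves (15). ∎

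### 3.3. *The Number of Terms*

**Proposition 3.** *Let $\Omega$ be a bounded Lipschitz domain, let $\alpha>0$, and let $\sigma\to\infty$. Then*

1. *$B\to0$ if and only if $\liminf k/S\ge1$;*
2. *$B=O(\sigma^{-\alpha})$ if and only if $\limsup\lambda_{k+1}<1$;*
3. *$\liminf\sigma^\alpha B\ge1$, and $B\sim\sigma^{-\alpha}$ if and only if $\lambda_{k+1}\to0$.*

*If $\Omega$ is also piecewise $C^1$, the conditions in 2 and 3 mean respectively that $(k-S)/(\sigma^{d-1}\log\sigma)$ is bounded below and that it tends to $+\infty$.*

*Proof.* Part 2 follows from Proposition 1, and the last sentence follows from (6).

For part 1, Proposition 1 says that $B\to0$ exactly when $\Lambda=o(\sigma)$. Suppose that $\Lambda\ge8t\sigma$ along a subsequence, with $t>0$ fixed. Take $\Omega\subset\{x_1>0\}$ and $0\in\partial\Omega$. The set $Z=\Omega\cap\{x_1<t\}$ has positive measure. By Lemma 5 and (4), $\|\varphi_n\|_{\Omega\setminus Z}\to1$ uniformly for $n\le k$. Summing over $n$ gives

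$$(1-o(1))(k+1)\le D\sigma^d|\Omega\setminus Z|,$$

so $\liminf k/S<1$.

Conversely, suppose that $k\le aS$ along a subsequence, with $a<1$. We show that $\Lambda\ge c\sigma$ along it; for intervals this is a theorem of Kulikov (2024). Choose $s<1$ and $t>0$ so that $U=\{\rho>t\}$ satisfies $s^d|U|>a|\Omega|$. By (5), for large $\sigma$ there is a $(k+2)$-dimensional space of $s\sigma$-bandlimited functions $v$ with $\|v\|_U^2\ge\|v\|^2/2$. Apply Lemma 4 with $\omega=(1-s)\sigma$ and $n=\lfloor t\omega/A_0\rfloor$. Since $\eta=1$ on $U$, the map $v\mapsto\eta v$ is injective on this space, and

$$\|Q_\sigma(\eta v)\|\le\|\eta_2v\|\le Ce^{-n}\|\eta v\|.$$

The min–max principle gives $1-\lambda_{k+1}\le Ce^{-2n}$, as required.

For part 3, fix a nonzero $p\ge0$ in $C_c^\infty(\Omega)$ and $s>1$, and let

$$g(x)=p(x)\cos(s\sigma x_1).\tag{20}$$

Then $\|P_\sigma g\|\to0$, so $\|Rg\|\sim\|g\|\sim(s\sigma)^{-\alpha}\|g\|_\alpha$. Letting $s\downarrow1$ gives $\liminf\sigma^\alpha B\ge1$. By (8), $\sigma^\alpha B\le e^{\Lambda/2}$, which tends to $1$ if $\lambda_{k+1}\to0$.

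Otherwise, $\lambda_{k+1}>2\lambda>0$ along a subsequence. Choose a continuous $m:[0,1]\to[0,1]$ equal to $1$ on $[0,\lambda]$ and to $0$ on $[2\lambda,1]$. Then $\|Rg\|\ge\|m(T)g\|$ for all $g\in L^2(\Omega)$. By Lemma 7 and density, some $F\in C_c^\infty(0,\infty)$ satisfies $\|m(W)F\|>|F|_\alpha$. Use this $F$ in (10), with $t=1/\sigma$.

Under dilation by $\sigma$, the operator $T$ becomes $1_{\sigma\Omega}P_11_{\sigma\Omega}$. This converges strongly to $1_HP_11_H$, where $H=\{x_1>0\}$. The tangential dilation in (10) replaces the symbol of $P_1$ by $1_{\{\xi_1^2+\varepsilon^2|\xi'|^2\le1\}}$. As $\varepsilon\to0$, the resulting operator converges strongly to $W\otimes I$. Strong convergence of self-adjoint contractions passes to continuous functions of them. Thus, along the subsequence,

$$\liminf\sigma^\alpha B\ge\lim_{\varepsilon\to0}\frac{\|m(1_HP_11_H)\Phi_\varepsilon\|}{|\Phi_\varepsilon|_\alpha}=\frac{\|m(W)F\|}{|F|_\alpha}>1.\qquad∎$$

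### 3.4. *The Mean Integrated Square Error*

Let $L_0$ be the infimum of $\|f\|_\alpha$ over the densities in $H_\Omega^\alpha$. Fix $L>L_0$, let $\mathcal F$ be the set of such densities with $\|f\|_\alpha\le L$, and put

$$\mathcal M=\sup_{f\in\mathcal F}E\|\bar f-f\|_\Omega^2,\qquad B_{\mathcal F}=\sup_{f\in\mathcal F}\|Rf\|.$$

Orthogonality on $\Omega$ gives

$$E\|\bar f-f\|_\Omega^2=\|Rf\|^2+\frac1N\Big(D\sigma^d\int fv-\|T\Pi f\|^2\Big),\qquad v=\frac1{D\sigma^d}\sum_{n\le k}\lambda_n\varphi_n^2.\tag{21}$$

By (4), $0\le v\le1$. If $\delta\to0$, then Proposition 3 and (5) give

$$\int_\Omega v=\frac{|\Omega|}S\sum_{n\le k}\lambda_n^2\to|\Omega|.$$

Hence $v\to1$ in $L^2(\Omega)$, and the variance term in (21) is $(1+o(1))D\sigma^d/N$ uniformly on $\mathcal F$.

We next compare $B_{\mathcal F}$ with $B$. Clearly $B_{\mathcal F}\le LB$. Fix a density $f_0\in H_\Omega^\alpha$ with $\|f_0\|_\alpha<L$, and consider

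$$f=\frac{f_0+ag}{1+a\int g},\qquad\|g\|_\alpha=1.\tag{22}$$

Take the nonnegative $g$ of Proposition 1 and $a=L-\|f_0\|_\alpha$. Then $f\in\mathcal F$ and $ag=(1+a\int g)f-f_0$. It follows that $B_{\mathcal F}\ge c\delta^\alpha$ for all $k$ and $\sigma\ge1$.

To find the constant, let $\delta\to0$. Every fixed $f\in H_\Omega^\alpha$ satisfies $\|Rf\|=o(\delta^\alpha)$. For $f\in C_c^\infty(\Omega)$ this follows from Proposition 1 with $\alpha+1$, and the general case follows by density. Any sequence $f_i\in\mathcal F$ has a subsequence converging weakly in $H_\Omega^\alpha$ to a density $f$, and then $\limsup\|f_i-f\|_\alpha^2\le L^2-L_0^2$. Therefore

$$B_{\mathcal F}^2\le(L^2-L_0^2+o(1))B^2.$$

Equality holds in the two cases where we know the asymptotic value of $B$. In (22), choose $f_0$ with norm close to $L_0$ and bounded below by a small positive multiple of the function $p$ in (20). Choose any $a>0$ with $a^2<L^2-\|f_0\|_\alpha^2$. If $\lambda_{k+1}\to0$, let $g$ be the normalized function (20). In the setting of Proposition 2, let $g$ be the nonnegative function of Lemma 3. In both cases $g\to0$ weakly, and eventually $f_0+ag\ge0$. Thus $f\in\mathcal F$ eventually, and $\|Rf\|\sim a\|Rg\|$. We collect these conclusions.

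**Proposition 4.** *Let $\Omega$ be a bounded Lipschitz domain, $\alpha>0$ and $L>L_0$. There are $c,C>0$, depending also on $L$, such that for all $\sigma\ge1$, $k\ge0$ and $N\ge1$,*

$$c\delta^{2\alpha}\le\mathcal M\le D\sigma^d/N+C\delta^{2\alpha}.$$

*If $\delta\to0$, then $\mathcal M\asymp\sigma^d/N+\delta^{2\alpha}$, and*

$$\mathcal M\sim\frac{D\sigma^d}N+(L^2-L_0^2)\times\begin{cases}\sigma^{-2\alpha},&\text{if }\lambda_{k+1}\to0,\\[4pt]\kappa_\alpha^2\left(\dfrac{\Lambda}{\pi\sigma}\right)^{2\alpha},&\text{if }\lambda_{k+1}\to1\text{ and }\partial\Omega\text{ is }C^1.\end{cases}$$

*In particular, for nonrandom $k$ and $\sigma\ge1$ depending on $N\to\infty$, we have $\mathcal M=O(N^{-2\alpha/(2\alpha+d)})$ if and only if*

$$\sigma\asymp N^{1/(2\alpha+d)}\quad\text{and}\quad\limsup\lambda_{k+1}<1.$$

For the last assertion, note that $\mathcal M\to0$ forces $\delta\to0$. The stated rate then requires both $\sigma\le CN^{1/(2\alpha+d)}$ and $(1+\Lambda)/\sigma\le CN^{-1/(2\alpha+d)}$. This rate is the classical minimax rate for smoothness $\alpha$ (see Tsybakov, 2009, for background).

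## 4. The Slepian Semi-Wavelet Estimator

Let $d=1$, fix $\Omega=(-\tau,\tau)$, and let $\sigma=2^m\pi$. The second estimator of Walter and Shen (2005) is

$$f_m^l(x)=\frac1N\sum_{i=1}^N\sum_{n\in\mathbb Z}\frac{\varphi_0(x-n2^{-m})\varphi_0(X_i-n2^{-m})}{2^m|\hat\varphi_0(0)|^2}.$$

Their Proposition 5 gives consistency for $f\in H^p$, $p>2$, using a variance bound $O(\sigma/N)$. The classical Gaussian limit of $\varphi_0$ (Slepian, 1965) leads to the exact asymptotic risk, with no smoothness assumption.

By Parseval's formula, $f_m^l$ is a kernel estimator whose kernel has transform $\hat K=|\hat\varphi_0/\hat\varphi_0(0)|^2$ (Walter and Shen, 2005, Lemma 1). Put $c=\sigma\tau$, and let $U(y)=\varphi_0(\tau y/\sqrt c)/\varphi_0(0)$ for $|y|\le\sqrt c$, with $U=0$ elsewhere. Since $\hat\varphi_0(\xi)$ is proportional to $\varphi_0(\tau\xi/\sigma)$ on $[-\sigma,\sigma]$,

$$\hat K(\xi)=U\big(\xi\sqrt{\tau/\sigma}\big)^2.$$

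On $[-\sqrt c,\sqrt c]$ the function $U$ is even and positive, and it satisfies the prolate equation

$$\big((1-y^2/c)U'\big)'=(y^2-a_c)U,\qquad U(0)=1,\quad U'(0)=0.\tag{23}$$

Here $a_c\to1$ as $c\to\infty$ (Slepian, 1965). Hence $U\to e^{-y^2/2}$ in $C^2$ on compact sets.

The function $(1-y^2/c)U'$ vanishes at $0$ and $\sqrt c$. By (23) it first decreases and then increases, so $U$ is nonincreasing on $[0,\infty)$. Together with the local convergence, this shows that

$$\frac{1-U(y)^2}{1-e^{-y^2}}\to1\quad\text{uniformly for }y\ne0.\tag{24}$$

Multiplying (23) by $U$ and integrating gives $\int y^2U^2\le2\int U^2$ for large $c$. Also $\int U^2\le4+\frac14\int y^2U^2$. Both integrals are therefore bounded, and so $\int U^4\to\int e^{-2y^2}dy=\sqrt{\pi/2}$. Thus $\|K\|^2\sim\sqrt{\sigma/(8\pi\tau)}$.

The integrated variance is $(\|K\|^2-\|K*f\|^2)/N$, and $\|K*f\|\le\|f\|$. The squared bias follows from (24) and Plancherel's formula. We arrive at the following result.

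**Proposition 5.** *Let $\tau$ be fixed and let $f\in L^2(\mathbb R)$ be any density. As $m\to\infty$, uniformly in $N$,*

$$E\|f_m^l-f\|^2\sim\frac1N\sqrt{\frac\sigma{8\pi\tau}}+\frac1{2\pi}\int\big(1-e^{-\tau\xi^2/\sigma}\big)^2|\hat f(\xi)|^2d\xi.$$

*The risk tends to zero if and only if $\sigma=o(N^2)$. If $f\in H^2$, the second term is asymptotic to $(\tau/\sigma)^2\|f''\|^2$, and the best order $N^{-4/5}$ is attained exactly when $\sigma\asymp N^{2/5}$.*

The last two assertions follow from the formula by dominated convergence.

## 5. Examples

**Example 1.** *Fewer terms than the Shannon number.* Let $\Omega=(-\tau,\tau)$, so that $S=2\sigma\tau/\pi$, and put $j=S-k-2$. Kulikov (2026, Theorems 1.6 and 1.7) proved that $\Lambda\asymp j/\log(2S/j)$ when $S$ is large and $j>\log^2S$. In that range Proposition 1 becomes

$$B\asymp\left(\frac j{S\log(2S/j)}\right)^\alpha.$$

For $j\asymp S^a$ with $0<a<1$, this is $(S^{1-a}\log S)^{-\alpha}$. Neither (2) nor the bound of Landau and Pollak tends to zero in this case.

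**Example 2.** *One derivative.* The Volterra operator $J^1$ has norm $\kappa_1=2/\pi$. For $\alpha=1$, under the assumptions of Proposition 2,

$$B\sim\frac2{\pi^2\sigma}\log\frac1{1-\lambda_{k+1}}.$$

The constant is the same for every $C^1$ region in every dimension.

**Example 3.** *Beta densities.* Let $f(x)=c_\nu(1-x^2)^\nu$ on $\Omega=(-1,1)$, with $\nu>-1/2$. Since $\hat f(\xi)=O(|\xi|^{-\nu-1})$, we have $[f]_{\nu+1/2}<\infty$. If $\Lambda\to\infty$ and $\Lambda=o(\sigma)$, then (15) gives

$$\|E\bar f-f\|_\Omega^2\sim\frac{c_\nu^2}{2\nu+1}\left(\frac{2\Lambda}{\pi\sigma}\right)^{2\nu+1}.$$

For the uniform density, which (2) does not cover, this is $\Lambda/(2\pi\sigma)$.

## 6. Conclusions

For Sobolev densities supported in a bounded Lipschitz concentration region, the order of the maximal bias depends on $k$ only through $\log(1/(1-\lambda_{k+1}))$. The omitted eigenvalues need not be small. At the usual bandwidth, the minimax rate is attained exactly when they stay away from $1$.

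If the first omitted eigenvalue approaches $1$ while the maximal bias still tends to zero, and the boundary is $C^1$, the estimator loses a boundary layer of explicit width. If it tends to a limit strictly between $0$ and $1$, we have shown that $\sigma^\alpha B$ is bounded and has lower limit greater than $1$. We have not determined the exact constant in that case.
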